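# FilterKV: Trading Download for Accuracy in Key-Value Data Collection with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under local differential privacy (LDP), users randomize their records before an untrusted collector sees them. The protocol PrivKVM of Ye et al. tries to improve per-key means by returning one bit to each user in every iteration. We determine what $b$ bits of such feedback per user are worth. We assume that the $d$ keys are held independently with frequencies at most $1/2$, that the frequencies are known only as a sorted list, and that there are enough users to estimate them within a constant factor. For every such list, every average download $b\ge1$ and every budget $\epsilon\le1$, we find the optimal mean square error up to absolute constants. It is given by a convex program in which the download appears as an entropy constraint. A two-round protocol, FilterKV, attains it. The lower bound allows any number of rounds, repeated queries to the same user and unlimited upload. For long-tailed frequencies, feedback can reduce the error by a factor of order $d$, but never by more than $O(b)$. For larger budgets, as long as privacy noise dominates sampling noise, our bounds agree within a factor $O(\epsilon)$.

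## I. INTRODUCTION

Many statistics that service providers want are averages over the users who hold a given key. Ye et al. [1] initiated their study under LDP, with a protocol in which the collector repeatedly sends information back to the users. Several later protocols removed this feedback and obtained better accuracy [2], [3]. That leaves open whether the feedback was useless or merely too short.

Feedback has an obvious use when keys differ in popularity, as in the following examples.

- **App usage.** A phone runs many popular apps and perhaps one niche app. The mean usage time of the niche app is the hard one to estimate, but the phone does not know which app that is.
- **Ratings.** A customer's rating of an obscure product is more valuable to the collector than her ratings of best sellers. A single private report cannot serve all of them well.

The naive solution is to tell every user which keys are rare, which can take a number of bits linear in the number $d$ of keys. Nor can a user simply ask about her own keys, since they are private. We therefore ask for the best accuracy when users download $b$ bits each on average.

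Let $f_1\ge\dots\ge f_d$ be the key frequencies, and let $n$ be the number of users. We assume independent keys, $f_1\le1/2$, a known sorted list $f$, free public randomness, and enough users to estimate the frequencies within a constant factor (condition (5) below). For $b\geq 1$ and $\epsilon\le1$, the optimal mean square error is then, up to absolute constants,

$$\frac1{n\epsilon^2}\min\Big\{\frac1d\sum_j\frac1{f_j^2\rho_j}\;:\;\rho\in[0,1]^d,\ \ \sum_jf_j\rho_j\le1,\ \ \sum_j\rho_j\ln\frac{\rho_j}{\bar\rho}\le b\Big\},$$

where $\bar\rho$ is the average of the $\rho_j$. One can read $\rho_j$ as the rate at which users are asked about the key of rank $j$. Privacy limits a user to about one of her keys, and the download limits how unequal the rates can be. We make three contributions.

- We design FilterKV, which attains this error in two rounds with an upload of at most two bits. Its feedback consists of two short linear filters.
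- We prove the matching lower bound for all interactive protocols. A second argument covers every $\epsilon>1$, and is tight within a factor $O(\epsilon)$ when $e^\epsilon f_1\le2$.
- We solve the program for long-tailed frequencies. On one example, privacy alone and limited bandwidth alone are both cheap, while together they cost a factor of order $d$. We also show that homomorphic encryption removes this cost if computational privacy is acceptable.

Table I lists three instances. Section II discusses earlier work, and Section III defines the problem and states the main theorem. Section IV gives a baseline without feedback, and Section V presents FilterKV. Section VI proves the lower bound, Section VII evaluates the bounds, and Section VIII concludes.

**TABLE I.** Optimal error under the above assumptions ($\epsilon\le1$, $1\le b\le d$), in units of $d^2/(n\epsilon^2)$

| Frequencies | No feedback | $b$ bits |
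|---|---|---|
| Half are $1/2$, half are $1/d$ | $\Theta(d)$ | $\Theta(d/b)$ |
| $f_j=\frac12\min\{1,d/j^2\}$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt{d/b})$ |
| $f_j=1/(2j)$ | $\Theta(1+\ln d)$ | $\Theta(1+\ln(d/b))$ |

## II. RELATED WORK

Ye et al. [1] propose PrivKV and its iterative version PrivKVM, and they weigh accuracy against communication when choosing the number of iterations. Their accuracy bound [1, Theorem 5.4] has no explicit frequency term. Our lower bound shows that the error must depend on the frequencies. Gu et al. [2] give the one-round protocol PCKV. Zhou et al. [3] aggregate $s$-sparse vectors with squared error $\tilde O(s/(n\epsilon^2))$ per coordinate, and prove a nearly matching worst-case bound for one round. For a key of frequency $f$, this corresponds to a squared error $\tilde O(s/(n\epsilon^2f^2))$ in the mean. Their guarantee holds for arbitrary data. Under our independence assumption, FilterKV replaces the factor $s$ by a quantity that can be smaller by a factor of order $d$.

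Interaction is known to help in other LDP tasks [4], [5], [6]. Duchi and Rogers [7] and Barnes et al. [8] prove lower bounds under full interaction. These works do not charge for the collector's messages. We take the Fisher information approach from [8], where the device of isolating a single nonzero coordinate also appears.

Most work on communication in LDP concerns the upload. Chen et al. [9] show that, for basic estimation tasks, only the more stringent of the privacy and upload constraints matters. Qin et al. [10] send users a candidate set learned in a first phase, and Imola et al. [11] reduce the download in triangle counting. A recent preprint [12] counts the input-independent setup bits needed to compress randomized response. Patel et al. [13] study differentially private retrieval. We know of no earlier lower bound relating download to error for key-value means.

Our filters adapt retrieval structures based on linear systems [14], [15]. The principle that a sample can be communicated at roughly the cost of a relative entropy is due to Harsha et al. [16]. The lower bound is in the spirit of information-theoretic proofs for set disjointness [17], [18]. Lemma 6.4 is a form of a known comparison between the Hellinger distance and its one-step increments [19], [20], and we include a short proof.

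## III. PRELIMINARIES AND PROBLEM DEFINITION

### A. Interactive Local Differential Privacy

A record is a vector $x\in(\{\bot\}\cup[-1,1])^d$, where $x_k=\bot$ means that key $k$ is not held. All parties share a public random string $R$.

Each user first sends a message. The collector then repeatedly picks a user, sends her one bit and receives a reply. Users' messages are arbitrary finite strings, possibly empty. They depend only on $R$ and on the user's own record, coins and conversation. Thus everything a user learns from the collector is charged to her, including broadcasts. The protocol stops almost surely on every input, and its output is a function of $R$ and the transcript $T$.

Let $\tau_i$ be the conversation of user $i$, and let $L_i$ be the number of bits she receives. Let $p_i(\tau\mid x)$ be the probability that, holding $x$ and given the bits in $\tau$, she produces the messages in $\tau$. Suppressing $R$ on the right, we have

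$$\Pr[T\mid x_1,\dots,x_n,R]=\kappa(T)\prod_ip_i(\tau_i\mid x_i),\tag{1}$$

where $\kappa$ accounts for the collector's choices.

**Definition 1** ($\epsilon$-LDP). A protocol satisfies $\epsilon$-LDP if, for every $R$, changing one record changes the probability of any transcript by a factor at most $e^\epsilon$.

By (1), $p_i(\tau\mid x)\le e^\epsilon p_i(\tau\mid x')$ for every conversation that can occur. We do not require the budget to be split across rounds. We write $\gamma=(e^\epsilon-1)^2/e^\epsilon$, which is $\Theta(\epsilon^2)$ for $\epsilon\le1$ and $\Theta(e^\epsilon)$ for $\epsilon\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. Entropy and Information

The function

$$\phi(x,y)=x\ln(x/y)-x+y=\sup_{t\in\mathbb R}\,[\,tx-y(e^t-1)\,]\tag{2}$$

is nonnegative, jointly convex and homogeneous of degree one. Elementary calculus gives

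$$\phi(x,y)\ge y/7\ \text{ if }x\le y/2,\qquad \phi(x,y)\ge\tfrac x4\ln\tfrac xy\ \text{ if }x\ge2y.\tag{3}$$

For $\rho\in[0,1]^d$ with average $\bar\rho$, define

$$\operatorname{Ent}(\rho)=\sum_j\rho_j\ln(\rho_j/\bar\rho)=\sum_j\phi(\rho_j,\bar\rho)=\min_{\lambda\ge0}\sum_j\phi(\rho_j,\lambda).$$

This function is also convex and homogeneous of degree one.

We write $D$ for relative entropy and $H^2(P,Q)=1-\sum\sqrt{PQ}$ for the squared Hellinger distance. We use the following standard facts.

- $H$ is a metric, and $D\ge2H^2$.
- $\mathbb E_PF\le D(P\|Q)+\ln\mathbb E_Qe^F$ for bounded $F$ (the variational inequality).
- If $Q$ is a product measure, then $D(P\|Q)\ge\sum_jD(P_j\|Q_j)$, where $P_j,Q_j$ are the marginals.
- If a parameter has prior density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, and a regular model has Fisher information $\mathcal I$, then every estimator has Bayes squared error at least $1/(\mathbb E\mathcal I+40)$ (the van Trees inequality [21]).

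### C. Problem Definition

A *profile* is a list $\frac12\ge f_1\ge\dots\ge f_d>0$. Its sum $s=\sum_jf_j$ is the expected number of keys per user. The $n$ records are i.i.d., and the $d$ entries of a record $X$ are independent. Key $k$ is held with probability $f_{\sigma(k)}$, where $\sigma$ is an unknown bijection from keys to *ranks*. The value distributions are arbitrary and unknown. The collector estimates the means $m_k=\mathbb E[X_k\mid X_k\ne\bot]$. Following [1], the error is

$$\mathrm{MSE}=\frac1d\sum_k\mathbb E(\hat m_k-m_k)^2.$$

A protocol has *download $b$* if $\frac1n\sum_i\mathbb EL_i\le b$ under all these distributions. Let $\mathrm{MSE}^*(f,b)$ be the infimum of the worst-case MSE over $\epsilon$-LDP protocols with download $b$.

For $b,r\ge1$, define

$$\mathcal F(b,r)=\Big\{\rho\in[0,1]^d:\sum_jf_j\rho_j\le r,\ \operatorname{Ent}(\rho)\le b\Big\},\qquad\Psi_r(f,b)=\min_{\rho\in\mathcal F(b,r)}\frac1d\sum_j\frac1{f_j^2\rho_j}.\tag{4}$$

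We write $\Psi=\Psi_1$. Dividing $\rho$ by $r$ shows that $\Psi_r\ge\Psi/r$. Our condition on the number of users is

$$n\ge C_0\,\frac{(1+s)\ln(2dn)}{\gamma f_d^2}\tag{5}$$

for a sufficiently large absolute constant $C_0$.

**Theorem 3.1:** If $b\ge1$, $e^\epsilon f_1\le2$ and (5) holds, then

$$\frac{c\,\Psi(f,b)}{n\gamma\max\{1,\epsilon\}}\le\mathrm{MSE}^*(f,b)\le\frac{C\,\Psi(f,b)}{n\gamma}.$$

In particular, under (5), $\mathrm{MSE}^*(f,b)=\Theta(\Psi(f,b)/(n\epsilon^2))$ for every profile, every $b\ge1$ and every $\epsilon\le1$.

The two inequalities follow from Theorems 6.1 and 5.2, respectively.

## IV. SAMPLEKV: A BASELINE APPROACH

### A. Perturbation Primitive

Each user is given a random *query set* $U$ of keys. Her report is informative only if she holds exactly one of them. Algorithm 1 combines the discretization used in [1] with local hashing [22]. Its parameters are $g=\lfloor e^\epsilon\rfloor+1$ and $\eta=(e^\epsilon-1)/(e^\epsilon-1+g)$.

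> **Algorithm 1** Isolate and Perturb
>
> **Input:** record $x$, query set $U$, a fresh public random function $h:[d]\times\{\pm1\}\to[g]$
>
> 1. If the user does not hold exactly one key of $U$, return a uniform $z\in[g]$.
> 2. Otherwise let $k$ be that key, and draw $v\in\{\pm1\}$ with mean $x_k$.
> 3. With probability $\eta$ return $z=h(k,v)$. Otherwise return a uniform $z\in[g]$.

Every output has probability between $1/(e^\epsilon-1+g)$ and $e^\epsilon/(e^\epsilon-1+g)$. Hence the algorithm satisfies $\epsilon$-LDP for every $U$ and $h$.

### B. Calibration

For each report, the collector computes the scores
$$Z_{k,v}=\mathbf 1[k\in U]\,\big(\mathbf 1[z=h(k,v)]-1/g\big).$$
Let $A_k$ and $B_k$ be the sums over users of $Z_{k,1}-Z_{k,-1}$ and $Z_{k,1}+Z_{k,-1}$, respectively. The estimate $\hat m_k$ is $A_k/B_k$ clipped to $[-1,1]$, or $0$ if $B_k\le0$.

**Lemma 4.1:** Suppose $N$ users have i.i.d. query sets, independent of their records and hash functions. Suppose each set contains key $k$ with probability $q_k>0$, independently across keys, and $\sum_kq_kf_{\sigma(k)}\le\frac12$. Put

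$$\nu_k=\frac{1+e^\epsilon f_{\sigma(k)}}{N\gamma q_kf_{\sigma(k)}^2},\qquad\hat f_k=\frac{B_k}{N\eta(1-1/g)q_k}.$$

Then $\mathbb E(\hat m_k-m_k)^2\le C\nu_k$. Moreover, $\hat f_k/f_{\sigma(k)}\in[\frac14,\frac32]$ with probability at least $1-2e^{-c/\nu_k}$.

PROOF. Write $f=f_{\sigma(k)}$, $q=q_k$ and $\Gamma=\prod_{l\ne k}(1-q_lf_{\sigma(l)})\in[\frac12,1]$. Unless the user isolates $(k,v)$ and takes the first branch of Line 3, the event $z=h(k,v)$ has probability $1/g$. Hence

$$\mathbb EZ_{k,v}=\eta(1-1/g)\,qf\,\Gamma\,\frac{1+vm_k}2,\qquad\mathbb EZ_{k,v}^2\le q(1/g+\eta f).$$

So $\mu:=\mathbb EB_k\ge N\eta qf/4$ and $\mathbb EA_k=m_k\mu$. Both variances are at most $V=4Nq(1/g+\eta f)$. Since $g\eta^2\ge\gamma/4$ and $g\eta\le e^\epsilon$, we have $V/\mu^2\le256\nu_k$.

Considering separately whether or not $|B_k-\mu|>\mu/2$ gives
$$|\hat m_k-m_k|\le4\big(|A_k-m_k\mu|+|B_k-\mu|\big)/\mu,$$
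which proves the first claim. The summands of $B_k$ are bounded by $2$, and $\mu\le V/4$. Bernstein's inequality therefore gives $\Pr[|B_k-\mu|>\mu/2]\le2e^{-\mu^2/(10V)}$. As $\mathbb E\hat f_k=f\Gamma$, the second claim follows. □

The baseline *SampleKV* draws the query sets from public randomness with $q_k=1/(2+2s)$. It uses one round and no download.

## V. FILTERKV: A TWO-ROUND SOLUTION

SampleKV asks about popular and rare keys at the same rate. To use different rates, the collector must describe query sets cheaply.

### A. Encoding a Query Set

We use the following *forcing* step. For each index $\iota$ in a finite set, the public string supplies a uniform infinite binary row $w_\iota$ and a uniform bit $o_\iota$. A string $y$ of length $u$ then defines the bits $o_\iota+\langle w_\iota[1..u],y\rangle\bmod2$.

Let $E$ be a set of indices chosen independently of these rows and offsets. The collector takes the least $u$ for which the truncated rows in $E$ are linearly independent, and sends the lexicographically first $y$ that makes all bits in $E$ zero. A union bound gives $\Pr[u>|E|+t]\le2^{-t}$, so $\mathbb Eu\le|E|+2$. The bits outside $E$ remain independent and uniform, because $y$ does not depend on their offsets. A self-delimiting encoding of $y$ takes $2u+1$ bits.

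**Lemma 5.1:** Suppose the collector knows $\rho\in(0,1]^d$, indexed by keys, and the user knows only its average $\lambda$. With at most $50\operatorname{Ent}(\rho)+10$ bits in expectation, the collector can specify a set that contains each key $k$ independently, with probability in $[\rho_k/2,\,7\rho_k/2]$.

PROOF. The first filter admits keys with high rates. Draw independent public uniform numbers $\xi_k\in(0,1]$, and let $t_k$ be the least integer $t\ge0$ with $\xi_k\le2^{t+1}\lambda$. Key $k$ owns $2t_k$ bits, and it *passes* if they are all zero. The collector forces all bits of the keys with $\xi_k\le\rho_k$. The probability of passing is at least $\max\{\rho_k,\lambda\}$ and at most
$$\rho_k+2\lambda+\sum_{t\ge1}2^t\lambda\,4^{-t}=\rho_k+3\lambda.$$
No bit of $k$ is forced if $\rho_k\le2\lambda$. Otherwise the expected number of its forced bits is at most $2\rho_k\log_2(\rho_k/\lambda)\le12\phi(\rho_k,\lambda)$, by (3).

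The second filter removes keys with low rates, using fresh rows and offsets. Each key owns one more bit, and it enters the set if it passed and this bit is one. If $k$ passed and $\rho_k<\lambda/2$, the collector forces the bit to zero with probability $1-\rho_k/\lambda$, independently across keys. By (3), a key with $\rho_k<\lambda/2$ costs at most $7\lambda/2\le25\phi(\rho_k,\lambda)$ forced bits in expectation.

Memberships are independent, because all unforced bits are independent and uniform. If $\rho_k\ge\lambda/2$, the inclusion probability is half the passing probability. Otherwise it is $\rho_k/(2\lambda)$ times the passing probability. In both cases it lies in the stated interval. No key is charged in both filters, so the expected length is at most $2(25\operatorname{Ent}(\rho)+4)+2$. □

### B. FilterKV: The Complete Protocol

> **Algorithm 2** FilterKV
>
> **Input:** profile $f$, a vector $\rho\in\mathcal F(b,1)$ with positive entries
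>
> 1. Run SampleKV on $\lfloor n/2\rfloor$ users. Let $\hat\sigma$ rank the keys by decreasing $\hat f_k$.
> 2. For each of $\lfloor n/60\rfloor$ new users, independently send a set by Lemma 5.1, with rates $\rho_{\hat\sigma(k)}$.
> 3. Form her query set by keeping each key of that set with probability $1/42$, using public coins. She answers by Algorithm 1.
> 4. Return the estimates $\hat m_k$ computed from these answers.

The average of the rates does not depend on $\hat\sigma$, so users know it in advance.

### C. Privacy and Accuracy Analysis

**Theorem 5.2:** For $b\ge1$, FilterKV satisfies $\epsilon$-LDP and has download $b$. If $e^\epsilon f_d\le2$ and (5) holds, then

$$\mathrm{MSE}\le\frac C{n\gamma}\cdot\frac1d\sum_j\frac{1+e^\epsilon f_j}{f_j^2\rho_j}.$$

PROOF. Each user runs Algorithm 1 at most once, which gives privacy. Each user in Line 2 receives at most $50b+10\le60b$ bits in expectation, so the average download is at most $b$.

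By Lemma 4.1 and (5), with probability at least $1-1/n$ all ratios $\hat f_k/f_{\sigma(k)}$ lie in $[\frac14,\frac32]$. On this event the $j$-th largest estimate lies in $[f_j/4,3f_j/2]$, so $f_{\hat\sigma(k)}/f_{\sigma(k)}\in[\frac16,6]$ for all $k$.

The second-round inclusion probabilities satisfy $\rho_{\hat\sigma(k)}/84\le q_k\le\rho_{\hat\sigma(k)}/12$. Hence $\sum_kq_kf_{\sigma(k)}\le\frac12$, and Lemma 4.1 gives the claimed bound conditionally on the first round. The exceptional event adds at most $4/n$. This is absorbed in the constant, because $\gamma\le e^\epsilon$. □

## VI. FURTHER ITERATIONS: A LOWER BOUND

We now show that more rounds, repeated queries and longer reports cannot substitute for download.

**Theorem 6.1:** Let $\epsilon>0$, $b\ge1$ and $r=\max\{1,\epsilon\}$. If $n\gamma f_d^2\ge1+s$, then
$$\mathrm{MSE}^*(f,b)\ge\frac{c\,\Psi_r(f,b)}{n\gamma}.$$

### A. Reduction to One User

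Draw $\sigma$ uniformly. Independently, draw i.i.d. means $m_k$ with density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. A holder of key $k$ has value $\pm1$ with mean $m_k$.

Fix $(\sigma,m,R)$. If user $i$ holds $x$ and the other records are random, her conversation has law $\kappa_i(\tau)p_i(\tau\mid x)$. Here $\kappa_i(\tau)\le1$ is the probability that the rest of the system, given her messages in $\tau$, sends her exactly the bits in $\tau$. The factor $\kappa_i$ depends on $\sigma$, whereas $p_i$ does not.

Let $G_i(\tau)=\mathbb E_X\,p_i(\tau\mid X)$, and let $\partial_k$ denote the derivative in $m_k$. By (1), the score of the transcript is $\sum_i\partial_kG_i(\tau_i)/G_i(\tau_i)$. These terms are orthogonal. Indeed, if $P$ is the law of a record, then the expected product of the terms $i\ne i'$ equals

$$\sum_{x_1,\dots,x_n}\partial_kP(x_i)\,\partial_kP(x_{i'})\prod_{l\ne i,i'}P(x_l)\sum_T\Pr[T\mid x_1,\dots,x_n,R]=0,$$

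since the inner sum is one and $\sum_x\partial_kP(x)=0$. The Fisher information of $T$ about $m_k$ is therefore $\sum_i\mathcal I_{i,k}$, where

$$\mathcal I_{i,k}=f_{\sigma(k)}^2\sum_\tau\kappa_i(\tau)\frac{\big(\mathbb E_X\nabla_kp_i(\tau\mid X)\big)^2}{G_i(\tau)}.\tag{6}$$

Here $\nabla_k$ takes half the difference between the values of a function at $x_k=1$ and $x_k=-1$. The likelihood is polynomial in $m$ with bounded score, so the van Trees inequality applies.

**Lemma 6.2:** For each user $i$ there is a vector $\rho^i\in[0,1]^d$ such that

$$\mathbb E\,\mathcal I_{i,\sigma^{-1}(j)}\le C\gamma f_j^2\rho^i_j\ \text{ for all }j,\qquad\sum_jf_j\rho_j^i\le Cr,\qquad\operatorname{Ent}(\rho^i)\le C(\mathbb EL_i+1).$$

PROOF OF THEOREM 6.1. Average the vectors $\rho^i$ and divide by a large constant. By convexity and homogeneity, the result $\rho$ lies in $\mathcal F(b,r)$. Apply the van Trees inequality to the key of rank $j$, conditionally on $\sigma$, $R$ and the other means. By Jensen's inequality, its Bayes error is at least $1/(Cn\gamma f_j^2\rho_j+40)$.

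By hypothesis, $40\le40n\gamma f_j^2/(1+s)$. So the error is at least $c/(n\gamma f_j^2\rho'_j)$, where $\rho'_j=\frac12(\rho_j+\frac1{1+s})$. The constant vector $1/(1+s)$ lies in the convex set $\mathcal F(b,r)$, hence so does $\rho'$. Averaging over $j$ completes the proof. □

The rest of this section proves Lemma 6.2.

### B. What Feedback Can Tell a User

A user's own keys are correlated with $\sigma$, and the collector might exploit this side information. The next lemma handles it by looking at keys she does *not* hold.

Consider the following experiment. After drawing $(\sigma,m,R)$, draw a set $S$ that contains each key $k$ independently with probability $\theta_{\sigma(k)}$, for fixed $\theta_1,\dots,\theta_d\le\frac23$. Give user $i$ a record generated from $(S,m)$ and fresh coins alone. Give the other users their usual records, and run the protocol. Let $L$ be her download, and let $Y=(m,R,\tau_i)$.

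**Lemma 6.3:** For $k\notin S$, let $a_k\in[0,1]$ be any function of $(Y,S)$. Define $\rho_j=\mathbb E[a_{\sigma^{-1}(j)}\mid j\notin\sigma(S)]$. Then $\operatorname{Ent}(\rho)\le7(\mathbb EL+1)+12$.

PROOF. Let $J=\sigma(S)$ and $W=(S,\sigma|_S)$. The set $J$ contains each rank $j$ independently with probability $\theta_j$. The probability of a pair $(\sigma,S)$ depends only on $J$. So, given $W$, the restriction of $\sigma$ to $S^c$ is a uniform bijection onto $J^c$.

*Step 1: the information in the feedback.* Given $(\sigma,S,m,R)$, the conversation has law $\kappa_i(\tau)\bar p(\tau)$. Here $\bar p$ is the average of $p_i$ over her record, and it depends only on $(S,m,R)$. Against a collector who chooses uniformly among "0", "1" and "stop" at each step, the law would be $3^{-L-1}\bar p(\tau)$, which does not involve $\sigma$. Mutual information is at most the expected divergence from any such reference law. Since $\kappa_i\le1$ and $(m,R)$ is independent of $(\sigma,S)$,

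$$I(\sigma;Y\mid W)\le\beta:=(\mathbb EL+1)\ln3.$$

*Step 2: comparison with a blind user.* Let $\Lambda$ be the average of $a_k$ over $k\notin S$, with $\Lambda=0$ if $S^c$ is empty. Put $\lambda_j=\mathbb E[\Lambda\mid j\notin J]$. Fix $t\in\mathbb R^d$, and let $F(\sigma)=\sum_{k\notin S}a_kt_{\sigma(k)}$.

Fix $(Y,W)$, and let $\sigma'$ be a fresh draw from the law of $\sigma$ given $W$. Let $M$ be the average of $e^{t_j}$ over $j\notin J$. Maclaurin's inequality gives $\mathbb E\prod_{k\in K}e^{t_{\sigma'(k)}}\le M^{|K|}$ for every $K\subseteq S^c$. Using $e^{at}\le1-a+ae^t$ and expanding the product, we get

$$\mathbb Ee^{F(\sigma')}\le\prod_{k\notin S}(1-a_k+a_kM)\le\exp\Big(\Lambda\sum_{j\notin J}(e^{t_j}-1)\Big).$$

Apply the variational inequality to the laws of $\sigma$ given $(Y,W)$ and given $W$, and average over $(Y,W)$. This yields

$$\sum_j(1-\theta_j)\big[t_j\rho_j-\lambda_j(e^{t_j}-1)\big]\le\beta.$$

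Taking the supremum over $t$ and using (2), we obtain

$$\sum_j\phi(\rho_j,\lambda_j)\le3\beta.\tag{7}$$

*Step 3: the numbers $\lambda_j$ are nearly equal.* Let $\lambda=\mathbb E\Lambda$, so that $\lambda_j\le3\lambda$. If $\lambda=0$, then $\rho=0$ and we are done. Otherwise tilt the law of $J$ by the density $\mathbb E[\Lambda\mid J]/\lambda\le1/\lambda$. The tilted law has divergence at most $\ln(1/\lambda)$ from the original product law. It gives the event $j\notin J$ probability $(1-\theta_j)\lambda_j/\lambda$. A divergence is a sum of nonnegative terms $\phi$, so the $j$-th marginal has divergence at least $(1-\theta_j)\phi(\lambda_j,\lambda)/\lambda$. Summing over marginals gives

$$\sum_j\phi(\lambda_j,\lambda)\le3\lambda\ln(1/\lambda)\le3/e.\tag{8}$$

*Step 4: combining the estimates.* Let $0<y\le3\lambda$ and $t=\ln(y/\lambda)$. Then
$$\phi(x,\lambda)=\phi(x,y)+\phi(y,\lambda)+(x-y)t.$$
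By (2), $(x-y)t\le\phi(x,y)+y(e^t-1-t)$. For $t\le\ln3$, comparing second derivatives gives $e^t-1-t\le9(e^{-t}-1+t)$. Also $y(e^{-t}-1+t)=\phi(y,\lambda)$. Hence

$$\phi(x,\lambda)\le2\phi(x,y)+10\phi(y,\lambda).$$

This also holds trivially when $y=0$. Taking $x=\rho_j$ and $y=\lambda_j$, and using (7) and (8), we conclude that $\operatorname{Ent}(\rho)\le\sum_j\phi(\rho_j,\lambda)\le6\beta+30/e$. □

### C. Small Budgets

PROOF OF LEMMA 6.2 FOR $\epsilon\le1$. Run the experiment with $\theta=f$, and give user $i$ the empty record $\varnothing$. Given $(\sigma,m,R)$, the set $S$ is then independent of her conversation $\tau$.

Define $\ell(x)=p_i(\tau\mid x)/p_i(\tau\mid\varnothing)$. By privacy, $\ell\ge e^{-\epsilon}$. Since $\min\ell\le1$ and $\max\ell\le e^\epsilon\min\ell$, the range of $\ell$ has length at most $2\Delta$, where $\Delta=(e^\epsilon-1)/2$.

Let $X$ be a fresh record with key set $S$ and independent $\pm1$ values with means $m_k$. For every key $k$, put

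$$w_k=\mathbb E[\nabla_k\ell(X)\mid Y,S],\qquad a_k=\frac{3w_k^2}{4\Delta^2}\in[0,1].$$

These depend only on $Y$ and $S\setminus\{k\}$. Given $(Y,S)$, the variables $(X_k-m_k)/\sqrt{1-m_k^2}$ for $k\in S$ are orthonormal, and the corresponding coefficients of $\ell$ are $\sqrt{1-m_k^2}\,w_k$. The variance of $\ell$ is at most $\Delta^2$, and $1-m_k^2\ge\frac34$. Bessel's inequality therefore gives $\sum_{k\in S}a_k\le1$.

Let $\rho^i_j=\mathbb Ea_{\sigma^{-1}(j)}$. The event $j\in\sigma(S)$ is independent of $a_{\sigma^{-1}(j)}$, which has two consequences. First,
$$\sum_jf_j\rho_j^i=\mathbb E\sum_{k\in S}a_k\le1.$$
Second, $\rho^i$ is the vector of Lemma 6.3. Privacy gives $\mathbb EL\le e^\epsilon\mathbb EL_i$, so $\operatorname{Ent}(\rho^i)\le C(\mathbb EL_i+1)$.

Finally, the sum in (6) is the expectation of $(\mathbb E_X\nabla_k\ell)^2/\mathbb E_X\ell$ over the conversation of the empty record. By Jensen's inequality,

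$$\mathbb E\,\mathcal I_{i,\sigma^{-1}(j)}\le e^\epsilon f_j^2\,\mathbb Ew_{\sigma^{-1}(j)}^2=\tfrac43e^\epsilon\Delta^2f_j^2\rho_j^i\le3\gamma f_j^2\rho_j^i.\qquad\square$$

### D. Large Budgets

With a large budget, a user can partly reveal her keys and receive feedback tailored to them. The empty record is then a poor substitute for hers. We use her actual conversation instead, and measure how close she comes to revealing a key that she does not hold.

Consider two user strategies. Before the user's $t$-th message, let $e_t$ be the squared Hellinger distance between their laws for that message, given the conversation so far. Set $a(\tau)=\min\{1,\sum_te_t\}$. This function depends on the two strategies but not on the collector.

**Lemma 6.4:** Let $P^0,P^1$ be the laws of the two strategies' conversations with the same collector, both almost surely finite. Then
$$\tfrac1{13}H^2(P^0,P^1)\le\mathbb E_{P^0}\,a\le10H^2(P^0,P^1).$$

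PROOF. See Appendix A. □

PROOF OF LEMMA 6.2 FOR $\epsilon>1$. Run the experiment with $\theta=\frac43f$. Generate her record $X$ by keeping each key of $S$ with probability $\frac34$ and drawing its value as usual. Then $X$ has its usual law, so $\mathbb EL=\mathbb EL_i$.

Fix $(\sigma,m,R,S)$. For $u\in\{\bot,+1,-1\}$, let $p_k^u(\tau)$ be the average of $p_i(\tau\mid X)$ with $X_k$ set to $u$. This mixture is itself a user strategy, which we extend by empty messages after impossible histories. It depends only on $(m,R,S\setminus\{k\})$. Put

$$P_k^u=\kappa_ip_k^u,\qquad\delta_k=H^2(P_k^\bot,P_k^{+1})+H^2(P_k^\bot,P_k^{-1}).$$

We first bound the Fisher information. Privacy gives $p_k^{\pm1}\le e^\epsilon G_i$, so
$$(p_k^{+1}-p_k^{-1})^2\le4e^\epsilon G_i\Big(\sqrt{p_k^{+1}}-\sqrt{p_k^{-1}}\Big)^2.$$
By (6), Jensen's inequality and the triangle inequality,

$$\mathcal I_{i,k}\le2e^\epsilon f_{\sigma(k)}^2\,\mathbb E_SH^2(P_k^{+1},P_k^{-1})\le4e^\epsilon f_{\sigma(k)}^2\,\mathbb E_S\delta_k.\tag{9}$$

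Next, still conditionally on $(\sigma,m,R,S)$, let $\bar P$ be the law of $\tau$. For $k\in S$, each of the three values of $X_k$ has probability at least $\frac3{16}$. Therefore

$$I(X_k;\tau)\ge\tfrac38\sum_uH^2(P_k^u,\bar P)\ge\tfrac3{32}\delta_k.$$

The entries of $X$ are independent, so $\sum_{k\in S}I(X_k;\tau)\le I(X;\tau)\le\epsilon$, where the last step uses privacy. Since $\delta_k$ does not depend on whether $k\in S$, taking expectations gives

$$\sum_jf_j\,\mathbb E\delta_{\sigma^{-1}(j)}\le8\epsilon.\tag{10}$$

Finally, let $a_k$ be the average of the functions of Lemma 6.4 for the pairs $(p_k^\bot,p_k^{+1})$ and $(p_k^\bot,p_k^{-1})$. It is a function of $(Y,S)$ alone. Let $\rho^i$ be the resulting vector of Lemma 6.3, so that $\operatorname{Ent}(\rho^i)\le C(\mathbb EL_i+1)$. When $k\notin S$, the conversation has law $P_k^\bot$. Hence Lemma 6.4 gives

$$\tfrac1{26}\,\mathbb E\delta_{\sigma^{-1}(j)}\le\rho_j^i\le5\,\mathbb E\delta_{\sigma^{-1}(j)}.$$

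Together with (9), (10) and $e^\epsilon\le3\gamma$, this proves the two remaining inequalities. □

## VII. ANALYTICAL EVALUATION

Throughout this section, $b\ge1$ and (5) holds.

### A. Overall Results

Call a profile *$K$-long-tailed* if $f_{\lceil d/2\rceil}\le Kf_d$. Define

$$s_{b,r}=1+\frac{df_d}r+\sum_j\min\Big\{\frac{f_j}r,\frac1b\Big\},\qquad s_b=s_{b,1}.$$

Note that $s_{b,r}\ge s_b/r$.

**Theorem 7.1:** If $f$ is $K$-long-tailed, $e^\epsilon f_d\le2$ and $r=\max\{1,\epsilon\}$, then

$$\frac{c\,s_{b,r}}{K^2\,n\gamma f_d^2}\le\mathrm{MSE}^*(f,b)\le\frac{C\,s_b}{n\gamma f_d^2}.$$

PROOF. For the upper bound, let $t=\max\{f_d,1/b\}$, $\lambda=1/s_b$ and $\rho_j=\lambda\min\{1,t/f_j\}$. Then $\sum_jf_j\rho_j\le1$. Since $\phi(x,\lambda)\le\lambda$ for $x\le\lambda$, we also have $\operatorname{Ent}(\rho)\le\lambda\,|\{j:f_j>1/b\}|\le b$. Moreover $f_j\rho_j\ge\lambda f_d$, so $(1+e^\epsilon f_j)/(f_j^2\rho_j)\le3s_b/f_d^2$. Now apply Theorem 5.2.

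For the lower bound, let $\rho\in\mathcal F(b,r)$ have average $\lambda$. Clearly $\lambda\le1$ and $\lambda df_d\le r$. Split the ranks according to whether $\rho_j\ge\lambda/2$. By (3),

$$\lambda\sum_j\min\Big\{\frac{f_j}r,\frac1b\Big\}\le\frac2r\sum_jf_j\rho_j+\frac7b\operatorname{Ent}(\rho)\le9.$$

Thus $\lambda s_{b,r}\le11$. At least $d/2$ ranks have $f_j\le Kf_d$. By the Cauchy–Schwarz inequality over these ranks, the objective in (4) is at least $1/(4K^2f_d^2\lambda)$. Now apply Theorem 6.1. □

Table I follows by computing $s_b$, since its three profiles are 4-long-tailed with $f_d=\Theta(1/d)$. Its middle column is attained by SampleKV, and the lower bound for $b=1$ also covers protocols without feedback.

### B. Impact of Iterations

Let $\epsilon\le1$ and $K=O(1)$. SampleKV has error $O((1+s)/(n\epsilon^2f_d^2))$, and $s_b\ge(1+s)/b$. So $b$ bits of feedback improve on one round by a factor at most $O(b)$. They give only a constant factor when $b\le1/f_1$. In particular, a protocol that returns one bit per iteration, as PrivKVM does, needs $\Omega(d)$ iterations to come within a constant factor of the unconstrained optimum on the first profile of Table I.

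Without a long tail, a little feedback can go further. Suppose $d\ge3$, one key has frequency $1/d$, and the others have frequency $1/2$. Then $(1/d,\dots,1/d,1/\ln d)\in\mathcal F(1,1)$, so $\Psi(f,1)=O(d\ln d)$. Equal rates give only order $d^2$.

### C. Impact of the Privacy Budget

Take the first profile of Table I with $\epsilon=1$. With unlimited download, the optimal error is $\Theta(d^2/n)$. Without privacy, error $O(d^2/n)$ needs no download and two bits of upload, since each user can report her discretized entry for one preassigned key. With privacy and $b=O(1)$, the optimal error is $\Theta(d^3/n)$. Thus the principle that only the more stringent constraint matters [9] fails once the download is counted.

One might hope to buy back the download with a larger budget, as in differentially private retrieval [13]. For the same profile, Theorem 7.1 gives

$$\mathrm{MSE}^*(f,b)=\Theta\Big(\frac{d^3}{b\,ne^\epsilon}\Big)\qquad\text{for }1\le\epsilon\le\ln d\text{ and }\epsilon\le b\le d.$$

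So $\Omega(d)$ bits remain necessary to approach the unconstrained optimum throughout this range of budgets.

### D. Impact of Encryption

The lower bound relies on privacy against an unbounded collector. Computational $\epsilon$-privacy [23] requires the inequality of Definition 1 only for the acceptance probabilities of efficient tests, up to a negligible additive term. The following construction uses the standard idea of homomorphic private retrieval [24].

**Theorem 7.2:** Let $\epsilon\le1$, and let $n$ and $d$ be polynomial in the security parameter. Assume semantically secure additively homomorphic encryption with plaintext modulus larger than $3d$. Then a computationally $\epsilon$-private protocol attains error $O(\Psi(f,\infty)/(n\epsilon^2))$ with a download of at most two ciphertexts per user.

PROOF. Modify the second round of FilterKV, taking $\rho$ optimal for $b=\infty$. The user discretizes her values and uploads, under her own public key, encryptions of the $2d$ indicators $\mathbf 1[x_k=v]$. The collector privately draws $U$ with $q_k=\rho_{\hat\sigma(k)}/12$. It returns encryptions of the number of keys she holds in $U$ and of the sum of $h(k,x_k)$ over those keys. These two numbers suffice to run Algorithm 1, so the accuracy proof of Theorem 5.2 applies.

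Whatever she decrypts, each reply has probability between $p_0=1/(e^\epsilon-1+g)$ and $e^\epsilon p_0$. Let $\alpha_x$ be the acceptance probability of an efficient test when she holds $x$ but her reply is replaced by a uniform symbol. The true acceptance probability lies in $[gp_0\alpha_x,\,e^\epsilon gp_0\alpha_x]$. By semantic security, $|\alpha_x-\alpha_{x'}|$ is negligible, which proves privacy. □

On the first profile of Table I, this beats every $\epsilon$-LDP protocol with the same download $b$ by a factor $\Omega(d/b)$.

## VIII. CONCLUSION

For independent keys with a known profile, $\epsilon\le1$ and enough users to estimate the frequencies, we have determined the trade-off between download and error up to absolute constants. Feedback can improve key-value mean estimation substantially by telling users which keys to report on. Two rounds suffice, and the gain is governed by the number of bits sent back.

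Three questions remain open. For $\epsilon>1$, our general bounds differ by a factor $O(\epsilon)$. Our upper bound does not cover populations smaller than (5). It also does not cover dependent keys, although the lower bound applies to any class of distributions that contains the independent ones.

## APPENDIX

### A. Proof of Lemma 6.4

PROOF. Work under $P^0$, and write $H^2=H^2(P^0,P^1)$. Let $Z_t$ be the square root of the likelihood ratio of $P^1$ to $P^0$ after $t$ user messages, with $Z_0=1$. The collector's moves do not change this ratio. After the conversation ends, keep $Z_t$ constant and set $e_t=0$. The final value $Z$ satisfies $\mathbb EZ=1-H^2$ and $\mathbb E(1-Z)^2\le2H^2$.

Write $Z_t=Z_{t-1}Q_t$, where $Q_t$ is the square root of the one-step likelihood ratio. Conditionally on the conversation before message $t$, we have $\mathbb EQ_t=1-e_t$ and $\mathbb EQ_t^2\le1$. Hence $\mathbb E(1-Q_t)^2\le2e_t$.

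For the lower bound on $\mathbb Ea$, let $\Phi(z)=1/(1+z)$. The identity

$$\Phi(zQ)-\Phi(z)=\frac{z(1-Q)}{(1+z)^2}+\frac{z^2(1-Q)^2}{(1+z)^2(1+zQ)}$$

shows that the conditional expected increase of $\Phi(Z_t)$ at step $t$ is at most $e_t/4+2e_t$. Stop just before the first message at which the running sum of the $e_t$ would exceed one. This is a valid stopping rule, because $e_t$ is known before message $t$. The increments $e_t$ used before stopping sum to at most $a$. If stopping occurs, then $a=1$, and $\Phi$ can subsequently increase by at most one. By bounded convergence,
$$\mathbb E\Phi(Z)-\tfrac12\le\tfrac94\mathbb Ea+\mathbb Ea.$$
Since $1-z\le4(\Phi(z)-\frac12)$ for $z\ge0$, we get $H^2\le13\,\mathbb Ea$.

For the upper bound, $Z_t$ is a nonnegative supermartingale. Summing its expected decrements and applying Fatou's lemma gives $\mathbb E\sum_tZ_{t-1}e_t\le H^2$.

Let $\mathcal E$ be the event that $Z_t<\frac12$ for some $t$. At the first such time, the conditional mean of $Z$ is at most $\frac12$, so the conditional mean of $(1-Z)^2$ is at least $\frac14$. Hence $\Pr[\mathcal E]\le8H^2$. Outside $\mathcal E$ we have $a\le2\sum_tZ_{t-1}e_t$. Therefore $\mathbb Ea\le2H^2+8H^2$. □
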